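# On the Shortest Uniform Confidence Intervals for the Tail Index and the Extreme Quantile

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exact asymptotic minimum of the expected length of uniformly valid confidence sets, and of confidence intervals, for the tail index over a non-parametric family. The minimum is obtained at the Pareto law and at every local deviation from it that stays strictly inside the family. The constant for sets is explicit, and the constant for intervals is strictly larger. One procedure, valid at every sample size, attains the constant simultaneously at all distributions whose second-order term converges at a prescribed, arbitrarily slow rate. For sets, this rate requirement cannot be removed, and exact optimality at even one distribution destroys the minimax rate. The same constants apply to extreme quantiles.

## 1 Introduction

Consider a researcher who wants a confidence interval (CI) for the tail index $\xi>0$ of a distribution function $F$ with density $f$, defined by the von Mises condition
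$$\frac{1-F(x)}{xf(x)}\to\xi\qquad(x\to\infty).$$
The researcher assumes only that the error in this limit at the $(1-t)$-quantile is at most $At^\rho$, and requires coverage uniformly under that assumption.

For this family, Drees (2001) derives a white noise limit around the Pareto law, minimax bounds, and fixed-length CIs of almost minimal length. Sasaki and Wang (2022, Theorem 1) allow random length. Following Low (1997), they show that the expected length at the Pareto law is at least a constant multiple of a modulus of continuity. They also propose a bias-aware CI, which is not shown to meet their bound. Over related families, Carpentier and Kim (2014) obtain adaptive rates under a separation condition, and Zhou (2026, Theorem 5) gives an explicit but unmatched lower bound at the Pareto law. Zhou's Theorem 6 gives a pointwise bound in a parametric second-order model, without a claim of attainment. These results leave open how short a uniformly valid CI can be, and whether the shortest length is achievable without knowing $F$.

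We first replace the bound of Sasaki and Wang by an exact one, which also holds away from the Pareto law. There are two sharp constants, one for general confidence sets and a strictly larger one for intervals.

Second, we show that a length-optimal CI exists. A single honest sequence of intervals attains the sharp constant at all Pareto laws and at a non-parametric class of other distributions. The same holds for sets, for which we also prove two limits on such optimality. The sharp bounds and their attainment extend to extreme quantiles, however far beyond the sample.

Several ingredients are borrowed. Minimizing expected length by inverting most powerful tests is due to Pratt (1961), and our constant for sets is the Gaussian formula of Armstrong and Kolesár (2018, Section 3.4) evaluated in the limit experiment. Our likelihood expansion extends that of Drees (2001) to centers other than the Pareto law. Weighted Hill statistics go back to Csörgő, Deheuvels and Mason (1985), and our pilot is a generalized jackknife estimator (Gomes, Martins and Neves, 2000). The loss of the minimax rate parallels superefficiency in estimation (Brown, Low and Zhao, 1997).

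**Organization:** Section 2 fixes the setting. Section 3 gives the sharp bounds and the impossibility results. Section 4 constructs optimal procedures, Section 5 treats extreme quantiles, and Section 6 concludes. The Appendix contains the proofs.

## 2 Setup and Definitions

### 2.1 The Non-parametric Family

Fix $A,\rho>0$, $\beta\in(0,1/2)$ and $\Xi=[\xi_-,\xi_+]$ with $0<\xi_-<\xi_+$. Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and put $z=\Phi^{-1}(1-\beta)$ and $r=2\rho/(2\rho+1)$. We write $\mu$ for Lebesgue measure and $\|\cdot\|$ for the norm of $L_2(0,\infty)$.

The family $\mathcal F$ consists of all $F$ such that, for $t\in(0,1]$,
$$F^{-1}(1-t)=c\exp\Big(\int_t^1\frac{\gamma(y)}{y}\,dy\Big),\qquad \gamma=\xi+\eta>0,\qquad|\eta(t)|\le At^\rho,\tag{1}$$
where $c>0$ and $\xi=\xi(F)\in\Xi$. Put
$$t_n=(A^2n)^{-1/(2\rho+1)},\qquad k_n=nt_n,\qquad d_n=At_n^\rho=k_n^{-1/2}.$$
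The local deviation of $F$ is $h_{F,n}(s)=d_n^{-1}\eta(t_ns)1\{t_ns\le1\}$. It satisfies $|h_{F,n}(s)|\le s^\rho$.

**Condition 1.** The sequence $F_n\in\mathcal F$ satisfies $\xi(F_n)\to\xi_0\in(\xi_-,\xi_+)$ and $h_{F_n,n}\to h$ almost everywhere. For some $\kappa<1$, both $|h_{F_n,n}(s)|$ and $|h(s)|$ are at most $\kappa s^\rho$ for all $n$ and $s$.

We then say that $F_n$ has *profile* $(\xi_0,h)$. Up to normalization, this covers every drifting sequence of Sasaki and Wang whose deviation stays within a fixed fraction of the envelope.

A fixed $F\in\mathcal F$ is *regular* if $\xi(F)\in(\xi_-,\xi_+)$, $\sup_t|\eta(t)|/(At^\rho)<1$, and $\eta(t)/(At^\rho)$ has a limit $b(F)$ as $t\to0$. The constant sequence $F$ then has profile $(\xi(F),b(F)s^\rho)$. For a positive function $\omega$ with $\omega(0+)=0$, let
$$\mathcal R_\omega=\{F\text{ regular}:\ \eta(t)/(At^\rho)=b(F)+O(\omega(t))\text{ as }t\to0\}.$$

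A confidence set $H_n$ is a jointly measurable random subset of $\Xi$ based on $n$ i.i.d. observations. Intervals are closed and may be empty. We call $H_n$ *honest* if
$$\inf_{F\in\mathcal F}\mathbb P_F(\xi(F)\in H_n)\ge1-\beta$$
for every $n$, and *asymptotically honest* if the limit inferior of the left side is at least $1-\beta$.

### 2.2 Weighted Hill Statistics

For a sample of size $N\le n$, let $K=Nt_n$ and $Z_j=j\log(Y_{N:N-j+1}/Y_{N:N-j})$. The estimator of Hill (1975) is the mean of $Z_1,\dots,Z_k$. For a weight function $a$ with bounded support, define
$$T(a,x)=K^{-1/2}\sum_{j\ge1}a(j/K)(Z_j-x).$$

Write $Y_{N:N-j+1}=F^{-1}(1-U_j)$, where $U_1<\dots<U_N$ are uniform order statistics. By Rényi's representation, the variables $E_j=j\log(U_{j+1}/U_j)$ are i.i.d. standard exponential, and $E_j$ is independent of $U_{j+1}$. By (1),
$$Z_j-\xi E_j=j\int_{U_j}^{U_{j+1}}\frac{\eta(t)}t\,dt,\qquad|Z_j-\xi E_j|\le B_j:=\frac{Aj}\rho\big(U_{j+1}^\rho-U_j^\rho\big).\tag{2}$$
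The joint law of the pairs $(E_j,B_j)$ does not depend on $F$.

## 3 Sharp Bounds and Asymptotic Impossibility

For a profile $(\xi_0,h)$, define
$$w_\theta(s)=\big(|\theta|-s^\rho-\operatorname{sgn}(\theta)h(s)\big)_+,\qquad\Lambda_{\rm set}(\xi_0,h)=\int_{\mathbb R}\Phi\Big(z-\frac{\|w_\theta\|}{\xi_0}\Big)d\theta.$$

To define the constant for intervals, let $P_g$ be the law of the observation $dX=g\,ds+\xi_0\,dW$ on $(0,\infty)$, where $W$ is a Wiener process. Call $(\theta,g)$ *admissible* if $|g(s)-\theta|\le s^\rho$ for all $s$ and $g=h$ outside a bounded set. Put
$$\Lambda_{\rm int}(\xi_0,h)=\inf_J E_h\,\mu(J),$$
where $J$ ranges over randomized intervals with $P_g(\theta\in J)\ge1-\beta$ for all admissible pairs. This is finite, since $[X(1)\pm(1+\xi_0\beta^{-1/2})]$ is such an interval.

**Theorem 1 (Sharp Bounds).** *Let $F_n$ have profile $(\xi_0,h)$.*

*(i) Every asymptotically honest $H_n$ satisfies*
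$$\liminf_{n\to\infty}d_n^{-1}\mathbb E_{F_n}\mu(H_n)\ge\Lambda_{\rm set}(\xi_0,h).$$
*If the $H_n$ are intervals, the same holds with $\Lambda_{\rm int}(\xi_0,h)$.*

*(ii) The two bounds are attained, as limits, by honest non-randomized sets and intervals, respectively.*

*(iii) $\Lambda_{\rm set}<\Lambda_{\rm int}$. If $h(s)=bs^\rho$, then*
$$\Lambda_{\rm set}=\Gamma\int_0^\infty x^r\phi(x-z)\,dx,\qquad\Lambda_{\rm int}\le\Gamma\int_0^\infty x^{r-1}\phi(x-z)\,\mathbb E\Big(x+\frac{\zeta}{\sqrt{2\rho+1}}\Big)_+dx,$$
*where $\zeta$ is standard normal and*
$$\Gamma=\Big(\frac{\xi_0^2(\rho+1)(2\rho+1)}{2\rho^2}\Big)^{r/2}\big\{(1+b)^{1-r}+(1-b)^{1-r}\big\}.$$

The Pareto center studied by Sasaki and Wang is the case $h=0$. Part (i) uses coverage only along local alternatives, whereas the procedures in part (ii) cover over all of $\mathcal F$.

For example, let $\rho=\xi_0=1$, $b=0$ and $\beta=0.05$. Quadrature gives $\Lambda_{\rm set}\approx3.85$ and an upper bound of about $3.92$ for $\Lambda_{\rm int}$. The CI of Sasaki and Wang widens the usual Hill interval by the worst-case bias. With $sk_n$ order statistics, such a CI has normalized length $2(1.96s^{-1/2}+s/2)$, whose minimum over $s$ is about $4.70$.

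Attaining $\Lambda_{\rm set}$ has the following consequences.

**Theorem 2 (Impossibility).** *Let $H_n$ be asymptotically honest.*

*(i) If $H_n$ attains $\Lambda_{\rm set}$ along one sequence satisfying Condition 1, then $d_n^{-1}\sup_{F\in\mathcal F}\mathbb E_F\mu(H_n)\to\infty$.*

*(ii) If $H_n$ attains $\Lambda_{\rm set}$ at every regular $F$ whose $\eta$ vanishes near zero, then some regular $F$ with $b(F)=0$ has $\limsup_nd_n^{-1}\mathbb E_F\mu(H_n)=\infty$.*

In particular, no sequence of sets is length-optimal at all regular distributions.

## 4 Length-Optimal Uniform Confidence Intervals

The procedures in Theorem 1(ii) depend on the sequence $F_n$. We now remove this dependence, beginning with an explicit confidence set.

Fix $\bar b\in(0,1)$ and an integer $R\ge1$. A *guess* consists of a point $\hat\xi\in\Xi$ and a continuous function $\hat h$ with $|\hat h(s)|\le\bar bs^\rho$, both independent of the $N$ observations used in $T$. For $\sigma=\pm1$ and $i=0,1,\dots$, put
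$$x_{\sigma i}=\hat\xi+\sigma id_n/R,\qquad a_{\sigma i}(s)=\big(\min(i/R,R)-s^\rho-\sigma\hat h(s)\big)_+.$$
Cell $(\sigma,i)$ is the closed interval between $x_{\sigma i}$ and $x_{\sigma,i+1}$. We consider only cells with $x_{\sigma i}\in\Xi$. Retain a cell if $i=0$, or if $\sigma T(a_{\sigma i},x_{\sigma i})$ is at least the $\beta$-quantile $q_{\sigma i}$ of
$$K^{-1/2}\sum_ja_{\sigma i}(j/K)\{\sigma x_{\sigma i}(E_j-1)-B_j\},$$
computed with the guess held fixed. Set
$$H_n=\Xi\cap\bigcup\{\text{retained cells}\}.\tag{3}$$
Here and below, we report $\Xi$ when $n$ is too small for the required order statistics to exist.

The set (3) is honest whatever the guess. Indeed, if $\xi(F)$ lies in cell $(\sigma,i)$, then $\sigma\xi(F)\ge\sigma x_{\sigma i}$, and (2) gives
$$\sigma(Z_j-x_{\sigma i})\ge\sigma x_{\sigma i}(E_j-1)-B_j\quad\text{for every }j.$$
The weights are non-negative, so this cell is retained with conditional probability at least $1-\beta$.

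To obtain a guess, fix an integer $M\ge2$, set aside $n_0=\lfloor n/M\rfloor$ observations, and let $N=n-n_0$. For $i=1,2$, let $\hat\xi_i$ be Hill's estimator from the observations set aside, with $k=\lfloor iM^2n_0t_n\rfloor$. Let $\hat\xi$ and $\hat b$ be the projections of
$$\frac{2^\rho\hat\xi_1-\hat\xi_2}{2^\rho-1}\qquad\text{and}\qquad\frac{(\rho+1)(\hat\xi_2-\hat\xi_1)}{(2^\rho-1)M^{2\rho}d_n}\tag{4}$$
onto $\Xi$ and $[-\bar b,\bar b]$, respectively, and take $\hat h(s)=\hat bs^\rho$.

**Theorem 3 (Simultaneous Optimality).** *The following statements hold for sets with $\Lambda=\Lambda_{\rm set}$, and for intervals with $\Lambda=\Lambda_{\rm int}$.*

*(i) For every $\varepsilon>0$ and $\bar b\in(0,1)$, there is an honest $H_n$ such that $\sup_{F\in\mathcal F}\mathbb E_F\mu(H_n)=O(d_n)$ and*
$$\limsup_nd_n^{-1}\mathbb E_{F_n}\mu(H_n)\le\Lambda(\xi_0,bs^\rho)+\varepsilon$$
*along every sequence with a profile $(\xi_0,bs^\rho)$, $|b|\le\bar b$. For sets, one may use (3)–(4) with $R$ and then $M$ large enough.*

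*(ii) For every $\omega$, there is an honest $H_n$ such that*
$$d_n^{-1}\mathbb E_F\mu(H_n)\to\Lambda\big(\xi(F),b(F)s^\rho\big)\qquad\text{for all }F\in\mathcal R_\omega.$$

The function $\omega$ may decay arbitrarily slowly, and it plays no role in coverage. With $\omega(t)=1/\log(e/t)$, part (ii) applies to every regular $F$ with $\eta(t)=bAt^\rho+O(t^{\rho'})$ for some unknown $\rho'>\rho$. At none of these distributions can another asymptotically honest CI be shorter to first order, even one designed for that distribution.

For sets, Theorem 2 shows that $\varepsilon$ cannot be zero in part (i) and that $\omega$ cannot be dropped in part (ii). For intervals, Theorem 3 is an existence result: its proof starts from near-minimizers of the problem defining $\Lambda_{\rm int}$.

## 5 Extreme Quantiles

Let $Q_n(F)=\log F^{-1}(1-p_n)$. Confidence sets for $Q_n(F)$ are subsets of $\mathbb R$, and honesty is defined as before.

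**Condition 2.** $\ell_n:=\log\{k_n/(np_n)\}\to\infty$.

**Theorem 4 (Extreme Quantiles).** *Under Condition 2, Theorem 1(i)–(ii) and Theorem 3 hold for the target $Q_n(F)$, with the same constants and with lengths normalized by $d_n\ell_n$. The procedures are obtained from those for the tail index by the transformation (11) below.*

Because length is measured on the logarithmic scale, the restriction $\log(np_n)=o(\sqrt{k_n})$ used by Sasaki and Wang is not needed.

## 6 Summary

The smallest expected length of an honest procedure is asymptotically $d_n\Lambda_{\rm set}$ for sets and $d_n\Lambda_{\rm int}$ for intervals, with an extra factor $\ell_n$ for log-quantiles. One procedure attains the relevant constant throughout $\mathcal R_\omega$. We have taken $A$ and $\rho$ as given, and have evaluated the sharp constants only strictly inside the envelope. A closed form for $\Lambda_{\rm int}$, and an analogue of Theorem 2 for that constant, remain open.

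## Appendix A: Proofs

Constants may depend on $A,\rho,\beta$ and $\Xi$ without mention. For a sequence $F_n$, we write $\xi_n$, $\gamma_n$ and $h_n$ for its index, its function $\gamma$ and its local deviation. We write $W(v)=\int v\,dW$.

### A.1 Proof of Theorem 1

We use five lemmas. The first two give the lower bounds, and the other three give their attainment.

**Lemma 1.** *Let $F_n$ have profile $(\xi_0,h)$. There are statistics $\Delta_n(v)$, linear in bounded functions $v$ with bounded support, such that under $F_n$ they converge jointly in law to $W(v)$ and satisfy $\mathbb E\Delta_n(v)^2=\|v\|^2$ for large $n$.*

*Let $(\theta,g)$ be admissible, $v=g-h$ and $\theta_n\to\theta$. Choose $S$ with $v=0$ on $(S,\infty)$ and $(1-\kappa)S^\rho>|\theta|$. For large $n$ there is $G_n\in\mathcal F$, equivalent to $F_n$, with $\xi(G_n)=\xi_n+\theta_nd_n$ and $G_n^{-1}(1-t)=F_n^{-1}(1-t)$ for $t\ge St_n$. Under $F_n$, the sample likelihood ratio satisfies*
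$$\log\mathcal L_n=\frac{\Delta_n(v)}{\xi_0}-\frac{\|v\|^2}{2\xi_0^2}+o_P(1).\tag{5}$$

**Proof.** Let $\delta_n=d_n^{1/2}$ and
$$g_n=\theta_n+(1-\delta_n)(g-\theta)1\{s>\delta_n\},\qquad v_n=(g_n-h_n)1_{(0,S]}.$$
The $v_n$ are uniformly bounded and converge to $v$ a.e. Put
$$e_n(t)=\frac{d_nv_n(t/t_n)}{\gamma_n(t)+d_nv_n(t/t_n)},\qquad\psi_n(t)=t\exp\Big(\int_t^1\frac{e_n(y)}y\,dy\Big).$$
Then $\sup|e_n|=O(d_n)$, and $\psi_n$ is an increasing bijection of $(0,1]$ that is the identity on $[St_n,1]$. Define $G_n$ by $G_n^{-1}(1-\psi_n(t))=F_n^{-1}(1-t)$. Since $d\log\psi_n/d\log t=1-e_n$, the function $\gamma$ of $G_n$ takes the value $\gamma_n(t)+d_nv_n(t/t_n)$ at $\psi_n(t)$.

With $s=t/t_n$, the distance of this value from $\xi_n+\theta_nd_n$ is as follows for large $n$.

- For $s\le\delta_n$, it is zero.
- For $\delta_n<s\le S$, it is at most $(1-\delta_n)At^\rho\le A\psi_n(t)^\rho$, because $\log(\psi_n(t)/t)=O(d_n\log(1/d_n))=o(\delta_n)$ uniformly.
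- For $s>S$, it is at most $d_n(\kappa s^\rho+|\theta_n|)\le At^\rho=A\psi_n(t)^\rho$.

Thus $G_n\in\mathcal F$, with the stated index.

The variables $U_i'=1-F_n(Y_i)$ are uniform under $F_n$ and have density $\psi_n'$ under $G_n$. Write
$$\psi_n'(t_ns)=(1-e_n(t_ns))\exp\Big(\int_{t_ns}^1\frac{e_n(y)}y\,dy\Big)=1+d_nf_n(s).$$
The function $f_n$ vanishes beyond $S$, integrates to zero, and satisfies $|f_n(s)|\le Cs^{-1/4}$ for large $n$. It converges a.e. to $Dv/\xi_0$, where
$$Dv(s)=\int_s^\infty\frac{v(y)}y\,dy-v(s).$$
Hence it converges in $L_2$ and is bounded in $L_3$.

Fubini's theorem gives $\int Dv=0$. For $V=Dv+v$, integration by parts gives $\int V^2=2\int Vv$, so $\|Dv\|=\|v\|$. Set $\Delta_n(v)=d_n\sum_iDv(U_i'/t_n)$. Since $nt_nd_n^2=1$, its variance is $\|v\|^2$, and the third absolute moments of its summands total $O(d_n)$. Lyapunov's theorem and linearity give the joint convergence.

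For $y_i=d_nf_n(U_i'/t_n)$, the same moment bounds give $\sum y_i=\Delta_n(v)/\xi_0+o_P(1)$, $\sum y_i^2=\|v\|^2/\xi_0^2+o_P(1)$ and $\sum|y_i|^3=o_P(1)$. Expanding $\sum\log(1+y_i)$ proves (5). ∎

By (5) and Le Cam's first lemma, the laws of the sample under $F_n$ and $G_n$ are mutually contiguous. For $\theta\ne0$, put
$$x_\theta=\frac{\|w_\theta\|}{\xi_0},\qquad\chi_n(\theta)=1\Big\{\operatorname{sgn}(\theta)\frac{\Delta_n(w_\theta)}{\|w_\theta\|}\ge x_\theta-z\Big\},\qquad\varphi_n(\theta)=1\{\xi_n+\theta d_n\in H_n\}.$$
We will use the bound
$$\|w_\theta\|\ge\|(|\theta|-2s^\rho)_+\|=c|\theta|^{1+1/(2\rho)},\qquad c>0.\tag{6}$$

**Lemma 2.** *Let $H_n$ be asymptotically honest. Then $\liminf_n\mathbb E_{F_n}\varphi_n(\theta)\ge\Phi(z-x_\theta)$ for $\theta\ne0$. If $H_n$ attains $\Lambda_{\rm set}$ along $F_n$, every subsequence has a further subsequence along which $\mathbb P_{F_n}(\varphi_n(\theta)\ne\chi_n(\theta))\to0$ for a.e. $\theta$.*

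**Proof.** The pair $(\theta,h+\operatorname{sgn}(\theta)w_\theta)$ is admissible. Apply Lemma 1 to it with $\theta_n=\theta$. Let $c_\theta=\exp(x_\theta^2/2-zx_\theta)$ and $\chi_n'=1\{\mathcal L_n\ge c_\theta\}$. By (5) and Le Cam's third lemma,
$$\mathbb P_{F_n}(\chi_n'\ne\chi_n)\to0,\qquad\mathbb E_{F_n}\chi_n'\to\Phi(z-x_\theta),\qquad\mathbb E_{G_n}\chi_n'\to1-\beta.$$
Coverage under $G_n$ therefore gives
$$\begin{aligned}\mathbb E_{F_n}\big[|\chi_n'-\varphi_n|\,|\mathcal L_n-c_\theta|\big]&=\mathbb E_{G_n}(\chi_n'-\varphi_n)+c_\theta\mathbb E_{F_n}(\varphi_n-\chi_n')\\&\le c_\theta\{\mathbb E_{F_n}\varphi_n-\Phi(z-x_\theta)\}+o(1).\end{aligned}\tag{7}$$
This proves the first claim.

We have $\int\mathbb E_{F_n}\varphi_n(\theta)\,d\theta=d_n^{-1}\mathbb E_{F_n}\mu(H_n)$, and $\Phi(z-x_\theta)$ is integrable by (6). If $\Lambda_{\rm set}$ is attained, Scheffé's argument shows that $\mathbb E_{F_n}\varphi_n(\theta)\to\Phi(z-x_\theta)$ in $L_1(d\theta)$, hence a.e. along a further subsequence. For such $\theta$, the left side of (7) tends to zero. The limit law of $\mathcal L_n$ has no atom at $c_\theta$, so the second claim follows. ∎

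**Lemma 3.** *Let $N/n\to\lambda\in(0,1]$. Let $a_n$ be uniformly bounded weights vanishing beyond $S$ such that, for a.e. $s$, $s_n\to s$ implies $a_n(s_n)\to a(s)$. Uniformly over $F\in\mathcal F$,*
$$K^{-1/2}\sum_ja_n(j/K)(Z_j-\xi E_j)=\sqrt\lambda\int a\,h_{F,n}+o_P(1).$$
*The same holds with $B_j$ in place of $Z_j-\xi E_j$ and $s^\rho$ in place of $h_{F,n}$. Also, $K^{-1/2}\sum_ja_n(j/K)(E_j-1)$ converges in law to $W(a)$, jointly for finitely many weights. The second moments of all three sums are bounded in terms of $S$ and $\sup|a_n|$.*

**Proof.** Let $\nu(s)=\#\{i:U_i\le t_ns\}$, a binomial variable with mean $Ks$. By (2), the first sum equals
$$d_n\sqrt K\int_0^{1/t_n}a_n\Big(\frac{\nu(s)}K\Big)\frac{\nu(s)}{Ks}\,h_{F,n}(s)\,ds,$$
and $d_n\sqrt K\to\sqrt\lambda$. The quantity $\mathbb E|a_n(\nu/K)\nu/(Ks)-a(s)|$ tends to zero for a.e. $s$ and is uniformly bounded. For $s>2S$, Chernoff's inequality bounds it by $Ce^{-Ks/8}$. Since $|h_{F,n}|\le s^\rho$, dominated convergence proves the expansion. Taking $\eta(t)=At^\rho$ gives the statement for $B_j$.

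The normal limit follows from Lyapunov's theorem. Finally, $B_j\le AU_{j+1}^\rho E_j$ gives $(\mathbb EB_j^2)^{1/2}\le Cd_n(j/K)^\rho$. Minkowski's inequality then bounds the second moments of the first two sums. The third sum has independent centered terms. ∎

For a non-random guess with $\hat\xi=\xi(F)+ud_n$, let $L_n$ be the expected number of cells retained in (3), divided by $R$. Then $\mathbb E_F\mu(H_n)\le d_nL_n$.

**Lemma 4.** *Let $N/n\to\lambda\in[1/2,1]$.*

*(a) For large $n$, $L_n\le C_{R,\bar b}(1+|u|)$ for all $F\in\mathcal F$ and all guesses.*

*(b) If $F_n$ has profile $(\xi_0,h)$, $u_n\to u$, and $\hat h_n\to\hat h$ locally uniformly, then $L_n$ converges to*
$$L(u,\hat h,\lambda)=\frac2R+\frac1R\sum_{\sigma=\pm1}\sum_{i\ge1}\Phi\Big(z-\frac{\sqrt\lambda\int a_{\sigma i}\,(\sigma u+i/R-s^\rho-\sigma h)\,ds}{\xi_0\|a_{\sigma i}\|}\Big).$$

*(c) This expression satisfies $L(0,h,1)\le\Lambda_{\rm set}(\xi_0,h)+2/R+CR^{-1/(2\rho)}$.*

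**Proof.** All weights with $i\ge1$ lie between $(1/R-2s^\rho)_+$ and $(R-(1-\bar b)s^\rho)_+$. Retention of cell $(\sigma,i)$ implies
$$(\sigma u+i/R)\,d_nK^{-1/2}\sum_ja_{\sigma i}(j/K)\le|T(a_{\sigma i},\xi)|+|q_{\sigma i}|.$$
The factor multiplying $\sigma u+i/R$ is bounded away from zero. By Lemma 3, $T(a_{\sigma i},\xi)$ has bounded second moment and $q_{\sigma i}$ is bounded. The retention probability is thus at most $C_{R,\bar b}/i^2$ when $i\ge2R|u|$. This proves (a) and provides a summable bound for (b).

By Lemma 3, $\sigma T(a_{\sigma i},x_{\sigma i})$ is asymptotically normal with mean $\sqrt\lambda\int a_{\sigma i}(\sigma h-\sigma u-i/R)$ and standard deviation $\xi_0\|a_{\sigma i}\|$. Also,
$$q_{\sigma i}\to-\sqrt\lambda\int a_{\sigma i}s^\rho\,ds-z\xi_0\|a_{\sigma i}\|.$$
This proves (b).

In (c), the terms with $i\le R^2$ equal $\Phi(z-x_{\sigma i/R})$. By monotonicity, they contribute at most $\Lambda_{\rm set}$. For $i>R^2$, the weight is $a=w_{\sigma R}\le R$, so the integral in the numerator is
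$$\|a\|^2+(i/R-R)\int a\ \ge\ \|a\|^2i/R^2.$$
By (6), these terms contribute at most $2\int_0^\infty\Phi(z-cR^{1/(2\rho)}\theta/\xi_+)\,d\theta=CR^{-1/(2\rho)}$. ∎

For intervals, we reduce the Gaussian problem to finite dimension. Split $(0,S]$ into $m$ equal blocks. Let $\mathcal N_{g,\xi}$ be the normal law on $\mathbb R^m$ whose mean is the vector of block averages of $g$ and whose covariance is $\xi^2(m/S)I$.

**Lemma 5.** *Let $\xi_0\in\Xi$, $|h|\le\kappa s^\rho$, $\varepsilon\in(0,1)$, $R\ge1$ and $(1-\kappa)S^\rho=R$. For some $m$, there is a map $J^*$ from $\mathbb R^m$ to subintervals of $[-R-1,R+1]$, with finitely many values and locally constant a.e., such that*
$$\int\mu(J^*)\,d\mathcal N_{h,\xi_0}\le\Lambda_{\rm int}(\xi_0,h)+6\varepsilon,\qquad\mathcal N_{g,\xi_0}(\theta\in J^*)\ge1-\beta+\frac{\beta\varepsilon}{2R}$$
*whenever $|\theta|\le R$ and $|g-\theta|\le s^\rho$.*

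**Proof.** Take $J$ within $\varepsilon$ of the infimum defining $\Lambda_{\rm int}$. Intersect it with $[-R,R]$, replace it by $[-R,R]$ with probability $\varepsilon/R$, and round its endpoints outward to multiples of $\varepsilon$. The resulting rule has finitely many values $J_l$ and expected length at most $\Lambda_{\rm int}+5\varepsilon$. Its coverage is at least $1-\beta+\beta\varepsilon/R$ at admissible pairs with $|\theta|\le R$.

Let $\Pi$ be the projection onto functions that are constant on each block and zero beyond $S$. With an independent Wiener process $W'$, apply the rule to
$$\Pi\,dX+(I-\Pi)(h\,ds+\xi_0\,dW').$$
This uses $X$ only through its block averages, whose law is $\mathcal N_{g,\xi_0}$. The displayed process has law $P_{g'}$ with $g'=h+\Pi(g-h)$, so the expected length at $g=h$ is unchanged.

Let $g''$ equal $\Pi g$ clipped to $[\theta-s^\rho,\theta+s^\rho]$ on $(0,S]$, and $h$ elsewhere. Then $(\theta,g'')$ is admissible. Since $|\Pi g-\theta|\le\Pi s^\rho$ on $(0,S]$,
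$$\|g'-g''\|\le\|(h-\Pi h)1_{(0,S]}\|+\|(s^\rho-\Pi s^\rho)1_{(0,S]}\|\to0\qquad(m\to\infty).$$
The total variation distance between $P_{g'}$ and $P_{g''}$ is at most $\|g'-g''\|/\xi_0$. For large $m$, the coverage loss is therefore at most $\beta\varepsilon/(4R)$, uniformly in $(\theta,g)$.

We now have a rule that selects $J_l$ with probability $\pi_l(y)$, $y\in\mathbb R^m$. We remove the randomization in the spirit of Dvoretzky, Wald and Wolfowitz (1951). Divide a large cube into small cubes, and slice each small cube into slabs with volumes proportional to the averages of the $\pi_l$ over it. Report $J_l$ on slab $l$, and $J_1$ outside the large cube.

As the large cube grows and the mesh shrinks, the indicator of reporting $J_l$ converges weak-* in $L_\infty$ to $\pi_l$. The convergence is uniform against the densities of the $\mathcal N_{g,\xi_0}$, because their means are bounded and they form a relatively compact subset of $L_1$. We can thus keep the further losses below $\varepsilon$ in length and $\beta\varepsilon/(4R)$ in coverage. ∎

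**Proof of Theorem 1(i).** For sets, integrate the first claim of Lemma 2 and use Fatou's lemma.

For intervals, write $(H_n-\xi_n)/d_n=[\alpha_n,\alpha_n']$, with $(\alpha_n,\alpha_n')=(1,-1)$ if $H_n$ is empty. Let $v_1,v_2,\dots$ be an orthonormal basis of $L_2$ consisting of bounded functions with bounded support. Take a subsequence realizing the limit inferior along which $(\alpha_n,\alpha_n',\Delta_n(v_1),\Delta_n(v_2),\dots)$ converges in law in $[-\infty,\infty]^2\times\mathbb R^{\mathbb N}$. Write the limit as $(\alpha,\alpha',W(v_1),W(v_2),\dots)$. By the isometry in Lemma 1, the convergence holds jointly with $\Delta_n(v)\Rightarrow W(v)$ for each bounded $v$ with bounded support.

The conditional law of $J=[\alpha,\alpha']\cap\mathbb R$ given $dX=h\,ds+\xi_0\,dW$ defines a randomized interval. For admissible $(\theta,g)$, the limit of the likelihood ratio in (5) is $dP_g/dP_h$. By Le Cam's third lemma, the endpoints converge under $G_n$ to their law under $P_g$.

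The event $\{\alpha\le\theta\le\alpha'\}$ is closed, so the portmanteau theorem gives $P_g(\theta\in J)\ge1-\beta$. Length is lower semicontinuous in the endpoints. Hence the limit inferior is at least $E_h\mu(J)\ge\Lambda_{\rm int}$. ∎

**Proof of Theorem 1(ii).** It suffices to come arbitrarily close to each constant with an honest sequence, since a diagonal choice among such sequences remains honest.

*Sets.* Use (3) with $N=n$, $\hat\xi=\xi_n$ and a continuous $\hat h$ satisfying $|\hat h|\le\kappa s^\rho$. Such functions approximate $h$ a.e., and along the approximation $L(0,\hat h,1)\to L(0,h,1)$. Apply Lemma 4 with $R$ large.

*Intervals.* For later use, allow $N\ge n/2$ with $N/n\to\lambda$, and any $\hat\xi\in\Xi$ independent of these $N$ observations. Let $\tilde\xi$ be their Hill estimator with $k=\lfloor K\rfloor$. By Lemma 3, $\sup_F\mathbb E_F(\tilde\xi-\xi)^2\le C_0d_n^2$ for large $n$. Choose $R>16C_0/(\beta\varepsilon)$ and take $J^*$ from Lemma 5. Let $V_n\in\mathbb R^m$ list the averages of $(Z_j-\hat\xi)/d_n$ over the indices with $j/K$ in each block. Define
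$$H_n=\Xi\cap\begin{cases}\hat\xi+d_nJ^*(V_n)&\text{if }|\tilde\xi-\hat\xi|\le Rd_n/2,\\ [\tilde\xi-Rd_n/2,\ \tilde\xi+Rd_n/2]&\text{otherwise.}\end{cases}\tag{8}$$

Condition on $\hat\xi$ and put $\theta=(\xi-\hat\xi)/d_n$. Non-coverage implies either that $|\tilde\xi-\xi|>Rd_n/2$, or that $|\theta|\le R$ and $\theta\notin J^*(V_n)$.

By Lemma 3, the law of $J^*(V_n)$ differs by $o(1)$ from that of $J^*$ under $\mathcal N_{\theta+h_{F,n},\,\xi/\sqrt\lambda}$. This is uniform over $F\in\mathcal F$ and $|\theta|\le R$: along any sequence, the means and variances have convergent subsequences, and $J^*$ is a.e. locally constant. Moreover, $|\theta|\le R$ forces $\xi-\hat\xi=o(1)$.

Consequently, there is $\delta>0$ such that, when $|\hat\xi-\xi_0|\le\delta$ and $1-\lambda\le\delta$, the non-coverage probability is uniformly at most
$$\frac{4C_0}{R^2}+\beta-\frac{\beta\varepsilon}{4R}+o(1).$$
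The limit is strictly below $\beta$. Reporting $\Xi$ for finitely many $n$ makes (8) honest.

The length of (8) never exceeds $(2R+2)d_n$. By Chebyshev's inequality and $16C_0/R<\varepsilon$,
$$d_n^{-1}\mathbb E\mu(H_n)\le\mathbb E\mu(J^*(V_n))+\varepsilon+R\,\mathbb P(|\hat\xi-\xi|>Rd_n/4).\tag{9}$$
With $N=n$ and $\hat\xi=\xi_n$, the limit superior along $F_n$ is at most $\Lambda_{\rm int}+7\varepsilon$. ∎

**Proof of Theorem 1(iii).** Parts (i) and (ii) give $\Lambda_{\rm set}\le\Lambda_{\rm int}$. Suppose equality holds. Then honest intervals attain $\Lambda_{\rm set}$, and Lemma 2 applies along a subsequence for a.e. $\theta$.

Choose three such positive values with $\theta_{i+1}>2\theta_i/(1-\kappa)$. The functions $w_{\theta_1},w_{\theta_2},w_{\theta_3}$ are linearly independent, since each is positive on a set of positive measure where its predecessors vanish. Hence $(\chi_n(\theta_i))_{i\le3}=(1,0,1)$ with positive limiting probability. The same is then true of $(\varphi_n(\theta_i))_{i\le3}$, which is impossible for an interval.

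Now let $h=bs^\rho$. For $\sigma=\operatorname{sgn}\theta$, integration gives
$$\|w_\theta\|^2=\frac{2\rho^2}{(\rho+1)(2\rho+1)}(1+\sigma b)^{-1/\rho}|\theta|^{2+1/\rho}.$$
Thus $|\theta|=\Gamma_\sigma x_\theta^r$ for constants with $\Gamma_1+\Gamma_{-1}=\Gamma$. It follows that $\Lambda_{\rm set}=\Gamma\,\mathbb E(\zeta+z)_+^r$, as claimed.

For the upper bound, put $dW=(dX-h\,ds)/\xi_0$. Let $J$ be the closed convex hull of $0$ and all $\theta\ne0$ with $\sigma W(w_\theta)/\|w_\theta\|\ge x_\theta-z$. For admissible $(\theta,g)$, we have $\sigma(g-h)\ge w_\theta$ wherever $w_\theta>0$. Hence $J$ has coverage at least $1-\beta$.

Under $P_h$, fix $\sigma$ and put $\mathbb G(x_\theta)=\sigma W(w_\theta)/\|w_\theta\|$. This process has unit variance. Its paths are $C^1$, because $W(w_\theta)=\int_0^{|\theta|}W(1\{(1+\sigma b)s^\rho<y\})\,dy$. It is stationary in $\log x$, so $\mathbb G(x)=o(x)$ a.s. as $x\to\infty$. With $w'=1\{w_\theta>0\}$, its derivative in $|\theta|$ has variance
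$$\frac{\|w'\|^2}{\|w_\theta\|^2}-\frac{\langle w',w_\theta\rangle^2}{\|w_\theta\|^4}=\frac{2\rho+1}{4\rho^2\theta^2}.$$
Thus $\mathbb G'(x)$ has variance $\{(2\rho+1)x^2\}^{-1}$. It is independent of $\mathbb G(x)$, because the variance of $\mathbb G$ is constant.

Rice's formula (Azaïs and Wschebor, 2009, Chapter 3) applies to $C^1$ Gaussian processes with non-degenerate marginals. Here it states that the zeros of $\mathbb G(x)+z-x$ are a.s. non-tangential and that the downcrossings have intensity $\phi(x-z)\mathbb E(1-\mathbb G'(x))_+$. The endpoint of $J$ on side $\sigma$ is zero or corresponds to a downcrossing. Its absolute value is therefore at most the sum of $\Gamma_\sigma x^r$ over all downcrossings $x$. Taking expectations and summing over $\sigma$ gives the bound. ∎

### A.2 Proof of Theorem 2

**(i)** Suppose $\Lambda_{\rm set}$ is attained along $F_n$. Fix $\vartheta>0$ and $S$ with $(1-\kappa)S^\rho>\vartheta$. Let $G_n$ be given by Lemma 1 for the admissible pair $(\vartheta,h+\vartheta1_{(0,S]})$, with $\theta_n=\vartheta$.

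For $0<\theta<\vartheta$, the weight $w_\theta$ is at most $\vartheta$ and vanishes beyond $S$. Under $G_n$, the statistic $\Delta_n(w_\theta)/\|w_\theta\|$ is therefore asymptotically normal with unit variance and mean
$$\frac{\vartheta\int w_\theta}{\xi_0\|w_\theta\|}\ge x_\theta.$$
Hence $\lim_n\mathbb E_{G_n}\chi_n(\theta)\ge1-\beta$. By Lemma 2 and contiguity, every subsequence has a further one along which the same holds for $\varphi_n(\theta)$, for a.e. $\theta\in(0,\vartheta)$. Fatou's lemma gives
$$\liminf_nd_n^{-1}\mathbb E_{G_n}\mu(H_n)\ge(1-\beta)\vartheta.\tag{10}$$
Since $\vartheta$ is arbitrary, (i) follows.

**(ii)** Let $F^{(0)}$ be Pareto with $c=1$ and index $\xi_0\in(\xi_-,\xi_+)$. For integers $n_1<n_2<\cdots$ to be chosen, define $F^{(j)}$ by $c=1$ and
$$\gamma^{(j)}(t)=\xi_0+\sum_{i\le j}i\,d_{n_i}1\{t\le\tau_i\},\qquad\tau_i=S_it_{n_i},\qquad S_i^\rho=i2^{i+1}.$$
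Since $id_{n_i}=2^{-i-1}A\tau_i^\rho$, we have for every $j\le\infty$
$$\frac{|\eta^{(j)}(t)|}{At^\rho}=\sum_{i\le j}2^{-i-1}(\tau_i/t)^\rho1\{\tau_i<t\}\le\frac12.$$
This vanishes near zero for finite $j$. For $j=\infty$, it tends to zero as $t\to0$ by dominated convergence.

Suppose $F^{(j-1)}$ has been chosen. By hypothesis, $H_n$ attains $\Lambda_{\rm set}$ there. Apply (10) with $\kappa=1/2$, $\vartheta=j$ and $S=S_j$. For large $n$, $h_n$ vanishes on $(0,S_j]$, so the distribution $G_n$ of Lemma 1 is exactly $F^{(j)}$ with $n_j=n$. We may therefore take $n_j$ so large that
$$\mathbb E_{F^{(j)}}\mu(H_{n_j})\ge jd_{n_j}/2,\qquad jd_{n_j}\le2^{-j-1}(\xi_+-\xi_0),$$
and, for $j\ge2$, also $\tau_j<\tau_{j-1}$ and $n_{j-1}\tau_j\xi_+\le d_{n_{j-1}}$.

Then $F=F^{(\infty)}$ is regular with $b(F)=0$. The $(1-t)$-quantiles of $F$ and $F^{(j)}$ agree for $t\ge\tau_{j+1}$. Samples of size $n_j$ from the two laws can thus be coupled to differ with probability at most $n_j\tau_{j+1}$. Since $\mu(H_n)\le\xi_+$, we obtain $\mathbb E_F\mu(H_{n_j})\ge(j/2-1)d_{n_j}$. ∎

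### A.3 Proof of Theorem 3

**(i)** Let $u_n=(\hat\xi-\xi(F))/d_n$ for the pilot (4). Lemma 3 gives $\sup_F\mathbb E_Fu_n^2\le C_M$ for large $n$. Along a sequence with profile $(\xi_0,bs^\rho)$, the variables $(\hat\xi_i-\xi_n)/d_n$ are jointly asymptotically normal, with means $b(iM^2)^\rho/(\rho+1)$ and variances $\xi_0^2/(iM)$. Hence, for $|b|\le\bar b$,
$$(u_n,\hat b)\Rightarrow(u,b'),\qquad\mathbb Eu^2+\mathbb E(b'-b)^2\le C/M.$$

*Sets.* Lemma 4(a) gives the $O(d_n)$ bound and the uniform integrability of the conditional expected lengths. By Lemma 4(b), the limit superior of the normalized expected length is at most $\mathbb EL(u,b's^\rho,1-1/M)$.

The function $L$ is jointly continuous in $(u,b',\lambda,\xi_0,b)$ and is at most $C_{R,\bar b}(1+|u|)$. As $M\to\infty$, this expectation therefore converges to $L(0,bs^\rho,1)$, uniformly in $\xi_0$ and $|b|\le\bar b$. Choose $R$ by Lemma 4(c), and then choose $M$.

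*Intervals.* We first show that $\Lambda_{\rm int}(\xi_0,bs^\rho)$ is continuous on $\Xi\times[-\bar b,\bar b]$. The rescaling $X(\tau s)/\tau^{1+\rho}$ with $\tau^{\rho+1/2}=\xi_0$ gives
$$\Lambda_{\rm int}(\xi_0,bs^\rho)=\xi_0^r\Lambda_{\rm int}(1,bs^\rho).$$

For continuity in $b$, fix an interior $\xi_0$. Build (8) for $bs^\rho$ with $\kappa=\bar b$, $N=n$ and $\hat\xi=\xi_0$. The constants $R$ and $S$ depend only on $\varepsilon$ and $\bar b$. Evaluate this honest interval at a regular distribution with profile $(\xi_0,b_1s^\rho)$. Theorem 1(i), (9) and the Gaussian total variation bound give
$$\Lambda_{\rm int}(\xi_0,b_1s^\rho)\le\Lambda_{\rm int}(\xi_0,bs^\rho)+7\varepsilon+(2R+2)|b-b_1|\,\|s^\rho1_{(0,S]}\|/\xi_0.$$
Exchanging $b$ and $b_1$ proves continuity.

Each point of $\Xi\times[-\bar b,\bar b]$ now has a rule $J^*$ and a radius $\delta$ with two properties. The coverage argument for (8) holds with that $\delta$, and
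$$\int\mu(J^*)\,d\mathcal N_{bs^\rho,\xi}\le\Lambda_{\rm int}(\xi,bs^\rho)+7\varepsilon$$
for all $(\xi,b)$ in the $\delta$-ball around the point.

Cover the rectangle by finitely many of the corresponding open balls of radius $\delta/2$. In (8), use the rule of the first ball containing $(\hat\xi,\hat b)$. Take $1/M$ smaller than all the radii. Conditioning on the pilot and reporting $\Xi$ for finitely many $n$ gives honesty. The length is $O(d_n)$ deterministically.

Consider a sequence with profile $(\xi_0,bs^\rho)$. With limiting probability tending to one as $M\to\infty$, uniformly in $(\xi_0,b)$, we have $|u_n|\le M^{-1/4}$ and $(\xi_0,b)$ lies in the full ball of the selected rule. For each of the finitely many rules, the total variation distance between $\mathcal N_{bs^\rho-u,\,\xi_0/\sqrt{1-1/M}}$ and $\mathcal N_{bs^\rho,\xi_0}$ tends to zero as $M\to\infty$, uniformly over $|u|\le M^{-1/4}$ and $(\xi_0,b)$. For large $M$, (9) therefore bounds the limit superior by $\Lambda_{\rm int}+9\varepsilon$. Rename $\varepsilon$.

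**(ii)** For $j\ge2$, let $\mathcal R^{(j)}$ consist of the regular $F$ such that

- $\xi(F)\in[\xi_-+1/j,\ \xi_+-1/j]$;
- $|\eta(t)|\le(1-1/j)At^\rho$ for all $t$;
- $|\eta(t)/(At^\rho)-b(F)|\le j\omega(t)$ for $t\le1/j$.

These classes increase to $\mathcal R_\omega$. Every sequence in $\mathcal R^{(j)}$ has a subsequence with a profile $(\xi_0,bs^\rho)$, $|b|\le1-1/j$.

Let $H_n^{(j)}$ be given by (i) with $\varepsilon=1/j$ and $\bar b=1-1/j$. By continuity of $\Lambda$, there are increasing integers $n_j$ such that
$$\sup_{F\in\mathcal R^{(j)}}\big\{d_n^{-1}\mathbb E_F\mu(H_n^{(j)})-\Lambda(\xi(F),b(F)s^\rho)\big\}\le2/j\qquad(n\ge n_j).$$
Use $H_n^{(j)}$ for $n_j\le n<n_{j+1}$, and $\Xi$ for $n<n_2$. This sequence is honest, and Theorem 1(i) supplies the matching lower bound. ∎

### A.4 Proof of Theorem 4

*Lower bounds.* Fix an admissible $(\theta,g)$, and take $S$ in Lemma 1 with $(1-\kappa)S^\rho>|\theta|+1$. For large $n$, the construction of that lemma works for every value $\theta'\in[\theta-1,\theta+1]$ of $\theta_n$. The quantiles of $G_n$ and $F_n$ agree at $1-St_n$, so (1) gives
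$$Q_n(G_n)-Q_n(F_n)=\theta'd_n\log(St_n/p_n)+O((St_n)^\rho)=\theta'd_n\ell_n+O(d_n)$$
uniformly in $\theta'$.

The left side is continuous in $\theta'$. By the intermediate value theorem, it equals $\theta d_n\ell_n$ for some $\theta_n=\theta+O(1/\ell_n)$. For this choice, (5) holds. Lemma 2 and the proof of Theorem 1(i) now apply to the confidence set centered at $Q_n(F_n)$ and divided by $d_n\ell_n$.

*Attainment.* Let $\hat Q_n=\log Y_{n:n-\lfloor k_n\rfloor}$. In the full sample, $\log(U_{\lfloor k_n\rfloor+1}/t_n)=O_P(d_n)$. Hence (1) gives, uniformly over $\mathcal F$,
$$Q_n(F)=\hat Q_n+\xi(F)\ell_n+O_P(d_n).$$

Take any of the procedures $H_n$ above with fixed tuning constants, arranged to have limiting uniform coverage strictly above $1-\beta$. The intervals (8) already have this property. For (3), replace $\beta$ by a slightly smaller number. By (6), this changes $\Lambda_{\rm set}$ by an arbitrarily small amount, uniformly over profiles. Define
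$$I_n=\big\{\hat Q_n+\ell_nx:\ \operatorname{dist}(x,H_n)\le d_n\ell_n^{-1/2}\big\}.\tag{11}$$
Then $\mathbb P_F(Q_n(F)\in I_n)\ge\mathbb P_F(\xi(F)\in H_n)-o(1)$ uniformly. So $I_n$ is honest once we report $\mathbb R$ for finitely many $n$.

For intervals, the enlargement adds at most $2d_n\ell_n^{-1/2}=o(d_n)$ to $\mu(H_n)$. For sets, it multiplies the length of each retained cell by $1+2R\ell_n^{-1/2}$, and Lemma 4 counts whole cells. Every bound proved for $d_n^{-1}\mathbb E\mu(H_n)$ therefore holds, up to a uniform $o(1)$, for $(d_n\ell_n)^{-1}\mathbb E\mu(I_n)$. The diagonal arguments for Theorems 1(ii) and 3(ii) complete the proof. ∎
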